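# Endogeneity Corrections in Binary Outcome Models with Unknown Link and Unknown Effect Functions: Identification and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based endogeneity corrections interpret curvature in the outcome equation as endogeneity. We ask whether they still identify a binary outcome model if the effect of the endogenous regressor, the effect of the covariates, and the link are all unknown functions, and no covariate is excluded. Given continuous covariates that shift the regressor and a nondegeneracy condition, the answer is yes, unless the derivative of the normal score of the first-stage error solves a Riccati equation with constant coefficients. The exceptions are the normal law and three explicit families, one of which contains the lognormal law. For each of them, an endogenous model is observationally equivalent to an exogenous one. With a scalar covariate, a rank-based estimator attains the rate of univariate nonparametric regression. If the control function is unrestricted as well, the effect is identified up to a linear term, apart from structures generated by plane cubic curves.

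**Keywords:** Control function, unknown link, exclusion restriction, web geometry

## 1 Introduction

Endogeneity corrections that need no external instrument are now widely used. Following Park and Gupta (2012), many of them add the normal score of a regressor, or of its first-stage residual, to the outcome equation (see, e.g., Breitung et al., 2024, or Hu et al., 2025). Other approaches exploit a nonlinear first stage (Dong, 2010; Escanciano et al., 2016; Gao and Wang, 2023) or distributional shifts (Tian and Zhi, 2026).

We build on Mayer and Wied (2024), who study a binary outcome with index $\alpha^{\mathsf T}Z+\beta D+\rho m(V)$. Here $D=\pi(Z)+V$ is endogenous and $m(V)$ is the normal score of $V$. They obtain identification if $m$ or $\pi$ is nonlinear, and they suggest estimating the link nonparametrically. As in the other work just cited, the structural index is parametric. This invites an objection. What the method attributes to $\rho m(V)$ might be a nonlinear effect of $D$, a nonlinear effect of $Z$, or a wrong link. Can the data distinguish endogeneity from all three at once?

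We show that they can, and we determine exactly for which distributions of $V$ this is guaranteed. The first stage may be linear. The gamma, beta, Weibull, logistic, and Student laws all identify the model. The lognormal law does not: it can leave even the sign of the effect undetermined. We also show that recovering the components from the choice probability is a well-posed problem, and we describe what remains identified if normality of $m(V)$ is dropped.

Existing nonparametric results do not cover this setting. Newey et al. (1999) and Blundell and Powell (2004) work with excluded instruments. Horowitz (2001) and Horowitz and Mammen (2007, Proposition 3.1 and Theorem 3.2) identify and estimate additive models with unknown link, but their arguments must vary freely. Our three arguments satisfy $D=\pi(Z)+V$, and the link is then not always identified.

The main tool comes from web geometry. If two structures with essentially different links are observationally equivalent, their marginal effects trace out a plane cubic. The geometric fact behind this is classical and goes back to Lie, Poincaré, and Graf and Sauer (1924); see Pereira and Pirio (2015). Special cases of our functional equation appear in Lundberg (1977) and Buchstaber and Perelomov (1996). We prove the global $C^2$ version that we need. To our knowledge, the identification results, the list of exceptional laws, and the convergence rate are new.

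Section 2 presents the model, the main result, and the estimator. Section 3 derives the rate and relaxes normality. Section 4 gives examples and Section 5 concludes. Proofs are in the appendix.

## 2 Model, Identification, and Estimator

Consider

$$Y=1\{f(D)+g(Z)+U\ge 0\},\qquad D=\pi(Z)+V,\qquad U=h(V)+E, \tag{1}$$

where $Z$, $V$, and $E$ are mutually independent and $\mathsf E[V]=0$. Let $G$ be the cdf of $V$ and $F$ the cdf of $-E$. The choice probability is

$$p(z,d)=F(S(z,d)),\qquad S(z,d):=f(d)+g(z)+h(d-\pi(z)).$$

We call $(F,f,g,h)$ a *structure*. The data determine $\pi$, $G$, and $p$. Two structures are *observationally equivalent* if they give the same $p$.

**Assumption 1.** (i) $Z$ takes values in an open connected set $\mathcal Z\subseteq\mathbb R^k$, and every nonempty open subset has positive probability. (ii) $V$ takes values in an open interval $J$, on which it has a positive $C^1$ density. (iii) $\pi,f,g,h$ are $C^2$. (iv) $F$ is $C^2$ with $F'>0$ on an open interval containing the range of $S$.

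Thus $p$ is defined on $\mathcal X:=\{(z,d):z\in\mathcal Z,\ d-\pi(z)\in J\}$. The next assumption specifies the control function of Mayer and Wied (2024).

**Assumption 2.** $h=\rho m$ for some $\rho\in\mathbb R$, where $m:=\Phi^{-1}\circ G$.

Call a point of $\mathcal X$ *regular* if each of

$$\nabla\pi,\qquad \partial_dp,\qquad \nabla_zp,\qquad \nabla_zp+(\partial_dp)\nabla\pi$$

is nonzero there.

**Assumption 3.** The regular points are dense in $\mathcal X$.

This is a condition on observables. For real analytic primitives, it says only that $\pi$ is not constant and that $p$ is not a function of $z$ alone, of $d$ alone, or of $v=d-\pi(z)$ alone. Some such condition is needed. If $\pi$ is constant, for instance, then $f$ absorbs $h$.

We call $G$ *exceptional* if there are constants $q_0,q_1,q_2$ such that

$$m''=q_0+q_1m'+q_2(m')^2\quad\text{on } J. \tag{2}$$

**Proposition 1.** *Consider structures satisfying Assumptions 1–3.*

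*(a) If $G$ is not exceptional, the structure is identified up to location and scale. That is, for any two observationally equivalent structures there are $\lambda>0$ and $c_1,c_2$ with*

$$\tilde f=\lambda f+c_1,\qquad \tilde g=\lambda g+c_2,\qquad \tilde\rho=\lambda\rho,\qquad \tilde F(\lambda S+c_1+c_2)=F(S).$$

*(b) $G$ is exceptional if and only if $m(v)=m_0+m_1v+m_2\mu(v)$, where $m_2\neq0$ and $\mu(v)$ is one of*

$$v,\qquad e^{\gamma v},\qquad \ln|v-c|,\qquad \ln|e^{\gamma v}-c|, \tag{3}$$

*with $\gamma\ne0$, and with $c\ne0$ in the last case.*

*(c) Let $G$ be exceptional, and let $\pi$ be any bounded $C^2$ function with $\nabla\pi\neq0$ on a dense set. Then there are two observationally equivalent structures with $\rho\neq0$ and $\tilde\rho=0$.*

Outside the list (3), therefore, no combination of $f$, $g$, and $F$ can imitate endogeneity. No large support is required of $Z$. If $p$ takes all values in $(0,1)$, part (a) also identifies the average structural function $\int F(f(d)+g(z)+\rho u)\,\mathsf d\Phi(u)$.

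The list is easy to check, because $m$ maps $J$ onto $\mathbb R$. An exceptional law is supported on $\mathbb R$ or on a half-line. In the first case, $m'$ is bounded away from zero, so $V$ has sub-Gaussian tails. In the second case, $m$ diverges logarithmically at the endpoint, so the probability of being within $\varepsilon$ of it vanishes faster than any power of $\varepsilon$. Hence the centred gamma, beta, Weibull, Pareto, logistic, Gumbel, and Student laws are not exceptional. Equation (2) is also the one that defines the exponential families with quadratic variance function (Morris, 1982), with $m$ in the role of the cumulant function.

**Remark 1.** The non-normal exceptions require an unknown link and covariates that act through a single channel. Two equivalent structures satisfy $\tilde S=\psi(S)$ with $\psi=\tilde F^{-1}\circ F$. Suppose $\nabla g$ and $\nabla\pi$ are linearly independent on a dense set. Differentiating in a direction $e$ with $e^{\mathsf T}\nabla\pi=0\ne e^{\mathsf T}\nabla g$ shows that $\psi'(S)$ does not depend on $d$, so $\psi$ is affine. This is the usual argument for additive models, and it leaves the normal law as the only exception. Proposition 1 needs no such direction.

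Turning to estimation, let $Z$ be scalar and let $\{Y_i,Z_i,D_i\}_{i=1}^n$ be an IID sample. Fix a compact rectangle $\mathcal R\subset\mathcal X$, an integer $s\ge3$, and constants $M>\kappa>0$. Let $\Theta$ consist of all $(F,f,g,\rho)$ such that:

- $|\rho|\le M$;
- $f$ and $g$, on the sides of $\mathcal R$, and $F$, on $[-2M-M^2,\,2M+M^2]$, are $C^s$ with derivatives of orders $0,\dots,s$ bounded by $M$;
- $F'\ge\kappa$ on that interval.

Given a first-stage estimator $\pi_n$, let $R_i$ be the rank of $V_{i,n}:=D_i-\pi_n(Z_i)$, with ties broken by index. Let $\eta_{i,n}$ be $\Phi^{-1}(R_i/(n+1))$ truncated at $\pm M$. The estimator $(F_n,f_n,g_n,\rho_n)$ minimises

$$\frac1n\sum_{i=1}^n1\{(Z_i,D_i)\in\mathcal R\}\big[Y_i-F(f(D_i)+g(Z_i)+\rho\eta_{i,n})\big]^2$$

over $\Theta$, up to an error of $1/n$. We extend $F_n$ continuously to $\mathbb R$ with slope $\kappa$.

## 3 Asymptotic Theory and Extensions

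### 3.1 Rate of convergence

**Assumption 4.** (i) The true structure lies in $\Theta$, and $\pi$ and $m$ are $C^3$. (ii) On $\mathcal R$, the density of $(Z,D)$ is bounded away from zero and $|m(d-\pi(z))|\le M$. (iii) There is no subinterval of $J$ on which $m$ solves an equation of the form (2). (iv) $\pi_n$ depends only on $\{Z_i,D_i\}_{i=1}^n$, and $n^{-1}\sum_i(\pi_n(Z_i)-\pi(Z_i))^2=O_p(\delta_n^2)$ with $\delta_n\to0$.

If the density of $V$ is analytic on $J$, part (iii) just says that $G$ is not exceptional. Part (iv) is only a mean-square rate. No expansion of the estimated ranks is assumed.

Let $\Omega$ be a compact connected set of regular points that has nonempty interior and lies in the interior of $\mathcal R$. Write $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega)$.

**Proposition 2.** *Under Assumptions 1–4, there are random $\lambda_n,c_{1,n},c_{2,n}$ such that each of*

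$$|\rho_n-\lambda_n\rho|,\quad \|f_n-\lambda_nf-c_{1,n}\|_\Omega,\quad \|g_n-\lambda_ng-c_{2,n}\|_\Omega,\quad \|F_n(\lambda_nS+c_{1,n}+c_{2,n})-F(S)\|_\Omega$$

*is $O_p(n^{-s/(2s+1)}+\delta_n)$. Moreover, $\kappa/M-o_p(1)\le\lambda_n\le M/\kappa+o_p(1)$.*

The three constants reflect the free location and scale. If the first stage is parametric or has smoothness $s$, we may take $\delta_n=O(n^{-s/(2s+1)})$. The rate is then that of Stone (1982) for a univariate regression. It is what one would obtain for $f$ if $D$ were exogenous and $F$ and $g$ were known.

### 3.2 Relaxing Assumption 2

Now let $h$ be unrestricted, and in particular not necessarily monotone. Since $d-\pi(z)-v=0$, one can never rule out

$$\tilde f=\lambda f+\beta d+c_1,\qquad \tilde g=\lambda g-\beta\pi+c_2,\qquad \tilde h=\lambda h-\beta v+c_3,\qquad \lambda>0. \tag{4}$$

To describe all other ambiguities, let $Q(a,b)$ be a real polynomial of degree three. A *$Q$-trajectory* is a nonconstant solution of

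$$a'=-\partial_bQ(a,b),\qquad b'=\partial_aQ(a,b),\qquad Q(a,b)=0. \tag{5}$$

A *slice* is a $C^2$ curve $z:I\to\mathcal Z$, defined on an open interval, with $\pi(z(x))=x$.

**Proposition 3.** *Consider structures satisfying Assumptions 1 and 3.*

*(a) If two of them are observationally equivalent and (4) fails, then there are a cubic $Q$ and a slice such that*

$$x\mapsto\big((g\circ z)',(\tilde g\circ z)'\big)(x),\qquad x\mapsto(h',\tilde h')(x),\qquad x\mapsto-(f',\tilde f')(-x)$$

*are $Q$-trajectories on all of $I$, $J$, and $-(I+J)$, respectively. If $Z$ is scalar and $\pi'$ never vanishes, one can take $I=\pi(\mathcal Z)$.*

*(b) Conversely, if a line of positive slope meets $\{Q=0\}$ in exactly three points, then $Q$ arises in this way, with $\pi(z)=z$ and sufficiently short intervals $\mathcal Z$ and $J$.*

*(c) Suppose $h=\rho m$ with $\rho\ne0$. Suppose also that $J$ has a finite left endpoint $c$ and that $\ln G(v)=O(|\ln(v-c)|)$ as $v\downarrow c$. Then every observationally equivalent structure satisfies (4).*

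Trajectories of cubics form a family of analytic functions with finitely many parameters. So, apart from special structures, $f''$ is identified up to scale without an instrument and without a distributional assumption. Normality serves only to fix the single number $\beta$ in (4).

Much less than normality will do this. Let $v_1<v_2<v_3$ be the quartiles of $V$ and suppose $v_1-2v_2+v_3\ne0$. Imposing $h(v_1)-2h(v_2)+h(v_3)=0$ on both structures forces $\beta=0$. For monotone $h$, this restriction says that $h(V)$ has symmetric quartiles.

## 4 Examples

*The simulation design of Mayer and Wied (2024).* Here $S=0.5+z+d+\rho m(v)$, with $\rho\in\{0,0.5\}$ and $\pi(z)\in\{z,z^2\}$. Assumption 3 holds, because $\pi'$, $1+\rho m'$, $1-\rho m'\pi'$, and $1+\pi'$ are analytic and not identically zero.

With gamma errors, the design remains identified when $F$, $f$, and $g$ are all unknown. The quartiles of this gamma law are asymmetric, so for $\rho=0.5$ normality can further be weakened to quartile symmetry. With normal errors, (4) preserves Assumption 2 and identification fails, even for $\pi(z)=z^2$. Of the two sources of identification in that paper, nonlinearity of $m$ thus survives in model (1), whereas nonlinearity of $\pi$ does not.

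*Lognormal errors.* Let $Z>0$ and $D=Z+e^\eta$ with $\eta$ standard normal, so that $m(V)=\eta$. Let $Y=1\{-\ln Z+\eta+E\ge0\}$, where $E$ has the logistic cdf $\Lambda$. Then $D$ has no effect, $p(z,d)=1-z/d$, and every point is regular.

For $\varepsilon>-1$, the map $\psi_\varepsilon(u)=u+\varepsilon\ln(1+e^u)$ is an increasing diffeomorphism of $\mathbb R$, and

$$\psi_\varepsilon(S)=\varepsilon\ln d-(1+\varepsilon)\ln z+m(v).$$

This index, with link $\Lambda\circ\psi_\varepsilon^{-1}$, generates the same data. The effect of $D$ may therefore be positive, zero, or negative.

*Elliptic functions.* For $x_1+x_2+x_3=0$, the Weierstrass functions satisfy the Frobenius–Stickelberger identity $\big(\sum_j\zeta(x_j)\big)^2=\sum_j\wp(x_j)$. Taking $(x_1,x_2,x_3)=(\pi(z),v,-d)$, up to shifts, gives an additive index whose square is again additive. This is the type of ambiguity described in Proposition 3.

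## 5 Summary and Outlook

The rank-based correction does not owe its identifying power to a linear index or a known link. Additivity and a relevant continuous covariate suffice under Assumption 3, except for the first-stage laws in (3). Our rate concerns a fixed data-generating process, a scalar covariate, and the regular part of the support. We have not derived a limiting distribution for $\rho_n$. That problem remains open, as does inference near the exceptional laws.

## A Proofs

Let $I_1,I_2$ be open intervals, $I_3:=-(I_1+I_2)$, and $\mathcal W:=\{x\in I_1\times I_2\times I_3:x_1+x_2+x_3=0\}$. The local part of the first lemma is a form of the Graf–Sauer theorem. Its proof uses the trace argument familiar from converses of Abel's theorem (Griffiths, 1976).

**Lemma A.1.** *Let $S=\sum_ju_j(x_j)$ and suppose $\psi(S)=\sum_j\tilde u_j(x_j)$ on $\mathcal W$, where all functions are $C^2$. Put $P_j=(a_j,b_j):=(u_j',\tilde u_j')$. Suppose that at some $\omega\in\mathcal W$ the $a_j$ are distinct and $\psi''(S)\ne0$. Then there is a cubic $Q$ such that each $P_j$ is a $Q$-trajectory on all of $I_j$.*

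**Proof.** *Step 1: collinearity.* Put $t:=\psi'(S)$. Differentiation gives $\sum_j(b_j-ta_j)\,\mathsf dx_j=0$. The only linear relation among the $\mathsf dx_j$ is $\sum_j\mathsf dx_j=0$. Hence there is a $C^1$ function $r$ with

$$b_j=ta_j+r,\qquad j=1,2,3.$$

So $P_1,P_2,P_3$ are collinear throughout $\mathcal W$. Differentiating again,

$$\mathsf dr+a_j\,\mathsf dt=n_j\,\mathsf dx_j,\qquad n_j:=b_j'-ta_j'. \tag{A.1}$$

At $\omega$ we have $\mathsf dt\wedge\mathsf dx_j=\psi''(S)\,\mathsf dS\wedge\mathsf dx_j\ne0$, because the $a_j$ are distinct. Also $\mathsf dt\wedge\mathsf dr=n_j\,\mathsf dt\wedge\mathsf dx_j$. If this vanished, all $n_j$ would be zero, and (A.1) would give $(a_1-a_2)\mathsf dt=0$, which is false.

Thus $(t,r)$ are $C^1$ coordinates near $\omega$. We work on a small rectangle in these coordinates, on which the $a_j$ are distinct and $w_j:=1/n_j$ is continuous. By (A.1), $\partial_rx_j=w_j$ and $\partial_tx_j=a_jw_j$.

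*Step 2: the cubic.* For $l\ge0$, put $M_l:=\sum_jw_ja_j^l$ and $N_l:=\sum_j\int_{\omega_j}^{x_j}a_j(y)^l\,\mathsf dy$. Then $\partial_rN_l=M_l$ and $\partial_tN_l=M_{l+1}$. Since $N_0=0$, we get $M_0=M_1=0$.

In the sense of distributions, $\partial_rM_{l+1}=\partial_tM_l$. Hence $\partial_r^{l-1}M_l=\partial_t^{l-1}M_1=0$ for $l\ge2$. As $M_l$ is continuous, it is for each $t$ a polynomial in $r$ of degree at most $l-2$.

Fix $t=t_0:=t(\omega)$. From $M_0=M_1=0$ we obtain

$$M_2=w_j\prod_{i\ne j}(a_j-a_i), \tag{A.2}$$

so $M_2$ is a nonzero constant. Write $\prod_j(a-a_j)=a^3-e_1a^2+e_2a-e_3$. The identities

$$M_{l+3}-e_1M_{l+2}+e_2M_{l+1}-e_3M_l=0,\qquad l=0,1,2,$$

show successively that $e_i$ is a polynomial in $r$ of degree at most $i$. Therefore

$$R(a,r):=\big(a^3-e_1(r)a^2+e_2(r)a-e_3(r)\big)/M_2$$

has total degree three. It satisfies $R(a_j,r)=0$ and, by (A.2), $\partial_aR(a_j,r)=n_j$.

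On the line $t=t_0$ we may use $x_j$ as the parameter, with $r=b_j-t_0a_j$ and $\mathsf dr/\mathsf dx_j=n_j\ne0$. Differentiating $R(a_j,r)=0$ gives $a_j'=-\partial_rR$. It follows that $b_j'=n_j+t_0a_j'=\partial_aR-t_0\partial_rR$. This is (5) near $\omega_j$, for $Q(a,b):=R(a,b-t_0a)$. The solution is nonconstant because $n_j\neq0$.

*Step 3: continuation.* Let $P_j^*$ be the maximal solution of (5) that extends this germ. It is real analytic. By analyticity, $P_1^*,P_2^*,P_3^*$ are collinear on the whole convex subset of $\mathcal W$ where all three are defined.

Let $I_j^\circ\subseteq I_j$ be the largest open interval around $\omega_j$ on which $P_j=P_j^*$. Put $\mathcal W^\circ:=\{x\in\mathcal W:x_j\in I_j^\circ\text{ for all }j\}$. It suffices to show that $\mathcal W^\circ=\mathcal W$.

Suppose not. Since $\mathcal W^\circ$ is an open convex polygon, possibly unbounded, it has a boundary point $\omega'\in\mathcal W$ at which exactly one coordinate is an endpoint of its interval $I_j^\circ$. The rest of the argument is symmetric in the indices, so let this coordinate be $x_2$. The solution $P_2^*$ has the finite limit $P_2(\omega_2')$ there, and hence extends beyond $\omega_2'$.

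By maximality of $I_2^\circ$, the open set where $P_2\ne P_2^*$ accumulates at $\omega'_2$. The analytic function $P_1^*(x_1)-P_3^*(x_3)$ is nonzero at $\omega$, and hence on a dense set. So there is an open set near $\omega'$ on which

$$P_1=P_1^*\ne P_3^*=P_3,\qquad P_2\ne P_2^*.$$

On this set, the line through $P_1$ and $P_3$ contains both $P_2(x_2)$ and $P_2^*(x_2)$. It therefore does not move when $x_1$ varies with $x_2$ fixed. By analyticity, $P_1^*$ and $P_3^*$ lie entirely on this line. Then $t$ is constant near $\omega$, a contradiction. $\square$

We repeatedly use the following consequence of (5). If $(\rho m',\tilde\rho m')$ is a $Q$-trajectory on an interval, then $(\rho,\tilde\rho)\ne0$ and

$$(\rho,\tilde\rho)\,m''=(-\partial_bQ,\partial_aQ)(\rho m',\tilde\rho m'). \tag{A.3}$$

The right-hand side has degree at most two in $m'$, so (2) holds on that interval.

**Proof of Proposition 1.** (a) We first allow arbitrary $h$ and $\tilde h$. Observational equivalence gives $\tilde S=\psi(S)$, where $\psi:=\tilde F^{-1}\circ F$ is $C^2$ with $\psi'>0$ near the range of $S$. This range is an interval.

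*Case 1: $\psi''(S)\equiv0$.* Then $\psi$ is affine on the range of $S$, with slope $\lambda>0$. Differentiating in $d$ gives

$$(\tilde f-\lambda f)'(x+v)+(\tilde h-\lambda h)'(v)=0,\qquad x\in\pi(\mathcal Z),\ v\in J.$$

The nondegenerate intervals $\pi(\mathcal Z)+v$ overlap for nearby $v$. So both terms are constant, and (4) follows.

*Case 2: $\psi''(S)\ne0$ somewhere.* By Assumption 3, this happens at a regular point $(z_0,d_0)$. Choose a direction $e$ that is orthogonal to none of $\nabla\pi$, $\nabla_zS$, and $\nabla_zS+(\partial_dS)\nabla\pi$ at that point. A short segment through $z_0$ in direction $e$, parametrised by $x=\pi(z)$, is a slice.

Set $(x_1,x_2,x_3)=(x,v,-d)$, $u_1=g\circ z$, $u_2=h$, and $u_3(x_3)=f(-x_3)$. Define $\tilde u_j$ likewise. At the chosen point,

$$a_2-a_3=\partial_dS,\qquad a_1-a_2=\frac{e^{\mathsf T}\nabla_zS}{e^{\mathsf T}\nabla\pi},\qquad a_1-a_3=\frac{e^{\mathsf T}(\nabla_zS+(\partial_dS)\nabla\pi)}{e^{\mathsf T}\nabla\pi}$$

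are all nonzero. Lemma A.1 applies with $I_1=I$ and $I_2=J$.

Now impose Assumption 2. In Case 2, $G$ is exceptional by (A.3). In Case 1, (4) gives $(\tilde\rho-\lambda\rho)m(v)=c_3-\beta v$. If $G$ is not exceptional, $m$ is not affine, so $\tilde\rho=\lambda\rho$ and $\beta=c_3=0$.

(b) Suppose (2) holds. Since $m(J)=\mathbb R$, the function $m'$ is unbounded at any finite endpoint of $J$. So $J$ is the maximal interval of this solution of $y'=q_0+q_1y+q_2y^2$.

A constant solution gives $\mu(v)=v$. Consider a nonconstant one. If the polynomial has no real root, the solution is linear or of tangent type and takes negative values on its maximal interval. This contradicts $m'>0$. If the polynomial has degree one, a double root, or two simple real roots, integration gives the second, third, or fourth function in (3), respectively. The converse follows by differentiation.

(c) Put $x=\pi(z)$. Since $\mu(v)=(m(v)-m_0-m_1d+m_1x)/m_2$, any sum of $\mu(v)$, a function of $d$, and a function of $x$ is an index with $\rho=1/m_2\ne0$. We construct such an $S$ together with an increasing transform $\tilde S$ that is additive in $d$ and $x$, so that $\tilde\rho=0$. Assumption 3 holds if $\partial_d\tilde S$, $\partial_x\tilde S$, and their sum are nonzero on a dense subset of $\mathcal X$.

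For $\mu(v)=v$, take $S=v+e^d+2x=d+e^d+x=\tilde S$ and $F=\tilde F=\Phi$.

For $\mu(v)=e^{\gamma v}$, take $S=(1+e^{\gamma d})(1+e^{-\gamma x})$ and $\tilde S=\ln S$, with $\tilde F=\Phi$ and $F=\Phi\circ\ln$. The two derivatives are $\gamma\Lambda(\gamma d)$ and $-\gamma\Lambda(-\gamma x)$. Their sum vanishes only if $d=-x$.

In the logarithmic cases, let $\sigma$ be the constant sign on $J$ of the term inside the absolute value. Put, respectively,

$$(A(d),B(x)):=\sigma\,(d-c,\ x)\qquad\text{or}\qquad (A(d),B(x)):=\sigma\,(e^{\gamma d},\ ce^{\gamma x}).$$

Then $A>B$ on $\mathcal X$, and $\ln(A-B)-\mu(v)$ depends on $x$ only. As $\pi$ is bounded, there is $C>0$ with $B+C\ge1$. Take

$$S=\ln(A-B)-\ln(B+C),\qquad \tilde S=\ln(1+e^S)=\ln(A+C)-\ln(B+C).$$

Let $F=\Lambda$ and let $\tilde F$ be the standard exponential cdf, so that $\tilde F(\tilde S)=F(S)$. Both derivatives of $\tilde S$ are nonzero. Their sum has numerator $\sigma(B-A)$ or $\gamma C(A-B)$, respectively, which is also nonzero. $\square$

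The next lemma shows well-posedness. It combines the compactness argument for sums of function spaces (Breiman and Friedman, 1985) with the standard device of smoothing a functional equation by integration (Járai, 2005).

**Lemma A.2.** *Under Assumptions 1–4, there is $C<\infty$ with the following property. For all continuous $\psi,\tilde f,\tilde g$ and all $\tilde\rho$, there are $\lambda,c_1,c_2$ such that*

$$|\tilde\rho-\lambda\rho|+\|\tilde f-\lambda f-c_1\|_\Omega+\|\tilde g-\lambda g-c_2\|_\Omega+\|\psi(S)-\lambda S-c_1-c_2\|_\Omega\le C\Delta,$$

*where $\Delta:=\|\psi(S)-\tilde f-\tilde g-\tilde\rho\,m(v)\|_{\mathcal R}$.*

**Proof.** *Step 1: closed range.* Put $(y_1,y_2,y_3):=(S,d,z)$. At a regular point, their gradients are pairwise independent. Let $B\subset\mathcal R$ be an open disc centred in $\Omega$. Take it so small that $\bar B$ consists of regular points and each pair $(y_i,y_j)$, $i\neq j$, is a $C^3$ diffeomorphism near $\bar B$.

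Under the uniform law on $B$, let $\nu_i$ and $\nu_{ij}$ be the densities of $y_i$ and $(y_i,y_j)$. On the open image of $B$, the density $\nu_{ij}$ lies between positive constants. Hence $\nu_i$ is bounded away from zero on compact subsets of the open interval $y_i(B)$.

A point of $\bar B$ is mapped outside $y_i(B)$ only if it is an extremum of $y_i$ on $\bar B$. It then lies on $\partial B$, and $\nabla y_i$ is normal to $\partial B$ there. This cannot happen for two indices at the same point. By compactness, $\max\{\nu_i(y_i),\nu_j(y_j)\}$ is bounded away from zero on $B$. Therefore

$$\iint\frac{\nu_{ij}^2}{\nu_i\nu_j}\le C\,\mathsf E\Big[\frac1{\nu_i(y_i)}+\frac1{\nu_j(y_j)}\Big]=C\big(|y_i(B)|+|y_j(B)|\big)<\infty. \tag{A.4}$$

Define $\mathcal A:L^2(\nu_1)\times L^2(\nu_2)\times L^2(\nu_3)\times\mathbb R\to L^2(B)$, where $B$ carries the uniform law, by

$$\mathcal A(\psi,\tilde f,\tilde g,\tilde\rho):=\psi(S)-\tilde f(d)-\tilde g(z)-\tilde\rho m(v).$$

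The first three diagonal blocks of $\mathcal A^*\mathcal A$ are identities. The blocks between them are Hilbert–Schmidt by (A.4), and the remaining blocks have finite rank. So $\mathcal A^*\mathcal A$ is the identity plus a compact operator. It follows that

$$\operatorname{dist}(\xi,\ker\mathcal A)\le C\|\mathcal A\xi\|\quad\text{for all }\xi. \tag{A.5}$$

*Step 2: the kernel.* An element of the kernel satisfies an equation $\sum_i\varphi_i(y_i)=\tilde\rho m(v)$ almost everywhere, with locally integrable $\varphi_i$. Work on a small box in the coordinates $(y_1,y_2)$. Multiply by a smooth, compactly supported $\chi(y_2)$ with integral one, and integrate over $y_2$.

The $\varphi_2$ term becomes a constant, and the right-hand side becomes a $C^2$ function of $y_1$. After substituting $y_3$ for $y_2$, the $\varphi_3$ term becomes

$$\int\varphi_3(y_3)\,\chi(y_2(y_1,y_3))\,|\partial y_2/\partial y_3|\,\mathsf dy_3,$$

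which is also $C^2$ in $y_1$. So $\varphi_1$ has a $C^2$ version. By symmetry, so do $\varphi_2$ and $\varphi_3$.

If $\psi''(S)\ne0$ at a point of $B$, apply Lemma A.1 on a small neighbourhood. By (A.3), this contradicts Assumption 4(iii). Hence $\psi$ is affine on $S(B)$, with slope $\lambda$, say. Applying $\partial_d\partial_z$ to the equation gives $(\tilde\rho-\lambda\rho)m''\pi'=0$. Since $m$ is affine on no interval, $\tilde\rho=\lambda\rho$. Thus

$$\ker\mathcal A=\{(\lambda\,\mathrm{id}+c_1+c_2,\ \lambda f+c_1,\ \lambda g+c_2,\ \lambda\rho):\lambda,c_1,c_2\in\mathbb R\},$$

and (A.5) proves the claim with $B$ in place of $\Omega$.

*Step 3: patching.* Cover $\Omega$ by finitely many such discs. Their union is connected. On the overlap of two discs, $S$ and $1$ are linearly independent, so the two values of $\lambda$ differ by at most $C\Delta$. The bounds for $\tilde f$ and $\tilde g$ then give the same for $c_1$ and $c_2$. Hence the constants of one disc serve for all. $\square$

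**Proof of Proposition 2.** Put $\epsilon_n:=n^{-s/(2s+1)}$ and $r_n:=\epsilon_n+\delta_n$. Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote the empirical norm and inner product.

*Step 1: ranks.* Let $T$ be $\Phi^{-1}$ truncated at $\pm M$, and put $\eta_i:=T(G(V_i))$. Then $\eta_i=m(V_i)$ for observations in $\mathcal R$. Both $T$ and $T\circ G$ are Lipschitz. Writing $V_{(j)}$ for the order statistics of the true errors,

$$|\eta_{i,n}-\eta_i|\le C\max_j\Big|\frac j{n+1}-G(V_{(j)})\Big|+C|V_{(R_i)}-V_{i,n}|+C|V_{i,n}-V_i|.$$

The first term is $O_p(n^{-1/2})$. By the rearrangement inequality, $\sum_i(V_{(R_i)}-V_{i,n})^2\le\sum_i(V_i-V_{i,n})^2$. Hence $n^{-1}\sum_i(\eta_{i,n}-\eta_i)^2=O_p(r_n^2)$.

*Step 2: choice probabilities.* Consider the functions $F(f(d)+g(z)+\rho\eta)$ on $\mathcal R\times[-M,M]$, indexed by $\Theta$. They are uniformly bounded and uniformly Lipschitz in $\eta$. Their sup-norm $\epsilon$-entropy is at most $C\epsilon^{-1/s}$, by the standard bound for balls in $C^s$ of an interval.

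Let $\hat p$ and $p^*$ be the vectors of values at $(Z_i,D_i,\eta_{i,n})$ under the estimated and the true structure, set to zero outside $\mathcal R$. Put $e_i:=Y_i-p(Z_i,D_i)$. The definition of the estimator and Step 1 give

$$\|\hat p-p^*\|_n^2\le O_p(r_n^2)+4\langle e,\hat p-p^*\rangle_n.$$

We use van de Geer (2000, Lemma 8.4). It states that, for a fixed design, independent centred uniformly bounded errors, and a bounded class with entropy at most $C\epsilon^{-\alpha}$, $0<\alpha<2$,

$$\sup_\varphi\frac{|\langle e,\varphi\rangle_n|}{\|\varphi\|_n^{1-\alpha/2}}=O_p(n^{-1/2}),$$

uniformly in the design. By Assumption 4(iv), it applies conditionally on $\{Z_i,D_i\}_{i=1}^n$, with $\alpha=1/s$. This yields $\|\hat p-p^*\|_n=O_p(r_n)$.

Put $S_n:=f_n(d)+g_n(z)+\rho_nm(d-\pi(z))$. By Step 1 again, $\|1_{\mathcal R}(F_n(S_n)-F(S))\|_n=O_p(r_n)$.

To pass to the population norm $\|\cdot\|_P$, take a sup-norm $\epsilon_n$-net of the class of such differences. It has at most $\exp(Cn\epsilon_n^2)$ elements. For each element, Bernstein's inequality gives $\mathsf P(\|\varphi\|_n\le\|\varphi\|_P/2)\le\exp(-cn\|\varphi\|_P^2)$. Apply a union bound to the elements with $\|\varphi\|_P\ge C'\epsilon_n$, for large $C'$. With probability tending to one, $\|\varphi\|_P\le2\|\varphi\|_n+C''\epsilon_n$ then holds on the whole class. By Assumption 4(ii),

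$$\|F_n(S_n)-F(S)\|_{\mathcal R}=O_p(r_n).$$

*Step 3: components.* Put $\psi_n:=F_n^{-1}\circ F$. Since $F_n^{-1}$ is $\kappa^{-1}$-Lipschitz, $\|\psi_n(S)-S_n\|_{\mathcal R}=O_p(r_n)$. Lemma A.2 gives the first three bounds. It also gives the fourth, because $F(S)=F_n(\psi_n(S))$ and $F_n$ is $M$-Lipschitz.

Finally, all difference quotients of $\psi_n$ lie in $[\kappa/M,M/\kappa]$. So does the least squares slope of $\psi_n(S)$ on $S$ over $\Omega$, and this slope differs from $\lambda_n$ by $O_p(r_n)$. $\square$

**Proof of Proposition 3.** (a) This was shown in Cases 1 and 2 of the proof of Proposition 1(a). If $Z$ is scalar and $\pi'$ never vanishes, use the slice $\pi^{-1}$.

(b) For $(t,r)$ near the slope and intercept of the given line, the polynomial $q(a):=Q(a,ta+r)$ has three simple real roots $a_j$. Its leading coefficient $\ell(t)\ne0$ does not depend on $r$.

At the points $(a_j,ta_j+r)$ we have $\partial_aQ+t\,\partial_bQ=q'(a_j)\ne0$. Near each of them, $\{Q=0\}$ is therefore a trajectory $P_j(x_j)$. Choose its time so that $x_j=0$ on the given line. Then (A.1) holds with $n_j=q'(a_j)$, that is,

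$$\mathsf dx_j=\frac{\mathsf dr+a_j\,\mathsf dt}{q'(a_j)}.$$

In particular, $(x_1,x_2)$ are local coordinates. By Lagrange's identities, $\sum_ja_j^l/q'(a_j)$ equals $0$, $0$, and $1/\ell(t)$ for $l=0,1,2$. Hence

$$\sum_jx_j=0,\qquad \sum_ja_j\,\mathsf dx_j=\frac{\mathsf dt}{\ell(t)},\qquad \sum_jb_j\,\mathsf dx_j=\frac{t\,\mathsf dt}{\ell(t)}.$$

So $S:=\sum_j\int_0^{x_j}a_j$ and $\tilde S:=\sum_j\int_0^{x_j}b_j$ satisfy $\tilde S=\psi(S)$, with $\psi'=t>0$ and $\psi''=\ell(t)\ne0$.

Take $(x_1,x_2,x_3)=(z,v,-d)$, with $Z$ and $V$ uniform on short intervals centred at zero. Let $\tilde F=\Phi$, and extend $\Phi\circ\psi$ to a cdf $F$. All points are regular because the $a_j$ are distinct. Relation (4) fails because $\psi$ is not affine.

(c) Suppose (4) fails. By (a) and (5), the pair $(m',m'')$ stays in a polynomial image of $\{Q=0\}$. This is a semialgebraic set of dimension at most one. Over a half-line $(A,\infty)$ with $A$ large, such a set is a finite union of disjoint graphs of continuous functions. Each function is either zero, or has constant sign and is asymptotic to a multiple of a power.

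On each component of $\{m'>A\}$, the pair stays on one graph, so $m'$ is monotone there. No component can therefore have both endpoints in $J$. As $m(v)\to-\infty$ for $v\downarrow c$, the function $m'$ is unbounded near $c$. Hence one component has left endpoint $c$, and on it $m'\to\infty$ and $m''\sim-C(m')^\gamma$ as $v\downarrow c$.

Divergence at a finite point forces $\gamma>1$, and integration gives $m'(v)\sim C'(v-c)^{-1/(\gamma-1)}$. Since $m$ is unbounded near $c$, we must have $1/(\gamma-1)\ge1$. Thus $|m(v)|\ge C''|\ln(v-c)|$ near $c$. But the normal tail bound gives

$$|m(v)|\le\sqrt{-2\ln G(v)}=O\big(|\ln(v-c)|^{1/2}\big),$$

a contradiction. $\square$
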